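\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\title{Permuted preconditioning for Neumann boundary control:\\
sharp eigenvalue bounds, GMRES convergence\\ and a robust control block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the permuted block triangular preconditioner of Wang,
Zhang and Chen for an extended saddle point system in Neumann boundary control.
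We use linear elements on quasi-uniform meshes of sufficiently small size $h$ on
a Lipschitz polytope in dimension $d=2,3$, not necessarily convex, and all block
solves are exact. The $j$th largest nonunit eigenvalue is shown to satisfy
$\mu_j-1\asymp\beta^{-1}j^{-3/(d-1)}$ for every $j$, uniformly in $h$ and the
regularization parameter $\beta$. For $d=2$, right preconditioned GMRES with a
specified initial guess needs in the worst case $\asymp\beta^{-1/5}L^{2/5}$ steps
to reduce the residual by $e^{-L}$, provided that $L$ exceeds a constant and
$L^2h^3\le\beta\le L^{-3}$. We then replace the control block by a matrix built
from a discrete double layer potential. If the mesh extends to an enclosing
convex polytope, the resulting spectrum lies in a positive interval independent
of $h$ and of $\beta\in(0,1]$, and GMRES converges at a uniform rate in a
diagonally scaled Euclidean norm.
\end{abstract}

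\section{Introduction}

Boundary control of an elliptic equation leads to large saddle point systems
which depend on a mesh size $h$ and a regularization parameter $\beta$. For
Neumann control, block diagonal preconditioners were given by Rees, Dollar and
Wathen \cite{RDW} and by Pearson, Stoll and Wathen \cite{PSW}. Mardal, Nielsen
and Nordaas \cite{MNN} and Sogn and Zulehner \cite{SZ} obtained robustness in
both parameters for related problems by using $H^2$-conforming state spaces.
Gon\c{c}alves, Mathew, Sarkis and Schaerer \cite{GMSS} and Gon\c{c}alves and
Sarkis \cite{GS} constructed robust preconditioners for the reduced Hessian of
planar Neumann control problems. The analysis in \cite{GS} identifies this
Hessian, on a convex polygon, with a combination of fractional Sobolev norms.

In \cite{WZC}, Wang, Zhang and Chen extended the optimality system of the pure
Neumann problem, permuted its rows and proposed a block triangular
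preconditioner $\widehat\cP_2$. Their main result places the nonunit eigenvalues
of the preconditioned matrix in
\begin{equation}\label{old}
[\,1+c\beta^{-1}h^3,\ 1+C\beta^{-1}h^{-1}\,].
\end{equation}
This interval grows under refinement, and no GMRES estimate is derived from it.
Their experiments show iteration numbers which are bounded in $h$, with a growth
in $1/\beta$ that they describe as roughly logarithmic.

This paper makes three contributions. All concern linear elements on
sufficiently fine quasi-uniform meshes of a Lipschitz polygon or polyhedron,
with exact block solves. First, we determine every eigenvalue up to constants:
$\mu_j-1\asymp\beta^{-1}j^{-3/(d-1)}$ (Proposition~\ref{P1}). Second, we bound
the residuals of right preconditioned GMRES, started from the initial guess of
Section~\ref{sec:red}, independently of $h$. On polygons we prove a matching
worst-case lower bound for the first $ch^{-3/5}$ steps (Proposition~\ref{P2}).
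On fine planar meshes, the worst-case iteration number therefore grows like
$\beta^{-1/5}$ and not logarithmically. Third, we remove this growth by changing
a single block of $\widehat\cP_2$. If the mesh extends to an enclosing convex
polytope, the interval \eqref{old} is replaced by one independent of $h$ and of
$\beta\le1$ (Proposition~\ref{P3}). The new block is a robust preconditioner for
the reduced Hessian which, in contrast to \cite{GS}, covers nonconvex and
three-dimensional domains.

Section 2 describes the discretization, the results we quote and earlier work.
Section 3 recalls the extended system and reduces it to the boundary. Section 4
contains the new preconditioner and the analysis of both methods. Section 5
compares the theory with published iteration numbers, and Section 6 concludes.

\section{Problem formulation}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz
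polytope with boundary $\Gamma$. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for
the inner product and norm of $L^2(D)$, $\|\cdot\|_{m,D}$ for the norm of
$H^m(D)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Gamma)$, and
$\bar v$ for the mean of $v$ over $\Omega$. For $\beta>0$, the control problem is
\[
\min_{y,u}\ \tfrac12\|y-y_d\|_\Omega^2+\tfrac\beta2\|u\|_\Gamma^2
\quad\text{subject to}\quad
-\Delta y=f\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma .
\]

\subsection{Discretization}

We use conforming, shape-regular and quasi-uniform simplicial meshes with maximal
element diameter $h\le h_0$. Let $V_h$ be the space of continuous piecewise
linear functions, with nodal basis $\{\phi_a\}$, dimension $n$ and nodal
interpolant $I_h$. The control space is $W_h=V_h|_\Gamma$, of dimension $m_B$,
and $W_h^0=\{u\in W_h:\langle u,1\rangle=0\}$. The matrices $M$, $K$ represent
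$(y,\phi)_\Omega$ and $(\nabla y,\nabla\phi)_\Omega$ on $V_h$. The matrices $M_b$
and $N_b\in\mathbb R^{n\times m_B}$ represent $\langle\cdot,\cdot\rangle$ on
$W_h\times W_h$ and $V_h\times W_h$. The load vectors of $y_d$ and $f$ are
$\bv b$ and $\bv f$. We put
\[
s=\frac3{d-1}.
\]
The threshold $h_0\le1$ and all constants, including those implied by $\lesssim$
and $\asymp$, depend only on $\Omega$, on the mesh regularity and, where it
occurs, on the enclosing domain $B$ of Section~\ref{sec:new}.

For $u\in L^2(\Gamma)$ and $w\in L^2(\Omega)$, let $Su$ and $Gw$ be the functions
in $H^1(\Omega)$ with mean zero such that
\[
(\nabla Su,\nabla\phi)_\Omega=\langle u,\phi-\bar\phi\rangle,\qquad
(\nabla Gw,\nabla\phi)_\Omega=(w,\phi-\bar\phi)_\Omega
\qquad\forall\phi\in H^1(\Omega).
\]
Then $G$ is self-adjoint on $L^2(\Omega)$, the operator
$S:L^2(\Gamma)\to L^2(\Omega)$ is compact, and $S^*w=(Gw)|_\Gamma$. Let
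$S_hu\in V_h$ be the Galerkin approximation of $Su$ with mean zero.

\subsection{Auxiliary theory}

We quote four known results.
\begin{itemize}
\item[(F1)] \cite{JK81,JK95,Ve,MT,GM} Let $D$ be a bounded Lipschitz domain,
$v\in H^1(D)$ and $\Delta v\in L^2(D)$. Each of $\|v\|_{3/2,D}$,
$\|v\|_{H^1(\partial D)}$ and $\|\partial_nv\|_{\partial D}$ is finite if another
one is. It is then at most a constant times the sum of that one and
$\|v\|_{1,D}+\|\Delta v\|_D$.
\item[(F2)] \cite{Ve} The single layer operator of the Laplacian is bounded from
$L^2(\Gamma)$ to $H^1(\Gamma)$.
\item[(F3)] \cite[Chapters 3 and 4]{Gr} On a bounded convex domain $D$,
$\|v\|_{2,D}\lesssim\|\Delta v\|_D$ for $v\in H_0^1(D)$ with $\Delta v\in L^2(D)$.
If $\Omega$ is a polygon, then $\|Gw\|_{2,D}\lesssim\|w\|_\Omega$ for each fixed
subdomain $D$ at positive distance from the vertices. Moreover,
$\|Gw\|_{2,\Omega}\lesssim\|w\|_\Omega$ on a closed subspace of $L^2(\Omega)$ of
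finite codimension $n_0$.
\item[(F4)] \cite{GG} If $X$ is self-adjoint on a finite-dimensional real inner
product space, then
$\max_{\|r\|=1}\min_p\|p(X)r\|=\min_p\max_{\mu\in\operatorname{spec}X}|p(\mu)|$,
where $p$ runs over the polynomials of degree at most $k$ with $p(0)=1$.
\end{itemize}
We also use standard extension, interpolation and inverse estimates, the
Scott--Zhang operator \cite{ScZ}, and the trace inequality
$\|v\|_\Gamma^2\lesssim\|v\|_\Omega\|v\|_{1,\Omega}$. Three consequences will be
needed repeatedly. By (F1) and C\'ea's lemma,
\begin{equation}\label{reg}
\|Su\|_{3/2,\Omega}+\|Su\|_{H^1(\Gamma)}+h^{-1/2}\|Su-S_hu\|_{1,\Omega}
\lesssim\|u\|_\Gamma .
\end{equation}
For $g\in W_h$, the finite element function $\tilde g$ which equals $g$ on
$\Gamma$ and vanishes at all other nodes satisfies
\begin{equation}\label{zero}
\|\tilde g\|_\Omega+h\|\nabla\tilde g\|_\Omega\lesssim h^{1/2}\|g\|_\Gamma .
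\end{equation}
Finally, let $v_h$ be a finite element function on a meshed polytope $D$, and let
$\Psi\in H^2(D)$. If $v_h=0$ on $\partial D$ or $\partial_n\Psi=0$ on
$\partial D$, then
\begin{equation}\label{green}
|(\nabla v_h,\nabla I_h\Psi)_D|
\le|(v_h,\Delta\Psi)_D|+Ch\|\nabla v_h\|_D\|\Psi\|_{2,D}
\lesssim\|v_h\|_D\|\Psi\|_{2,D}.
\end{equation}

\subsection{Previous work}

The trace theorem alone is enough to remove the factor $h^{-1}$ from
\eqref{old}. The convergence of GMRES, however, depends on the whole eigenvalue
distribution. In the continuous setting, the corresponding eigenvalue problem is
the biharmonic Steklov problem of Kuttler and Sigillito \cite{KS}, whose Weyl
asymptotics were studied by Liu \cite{Liu}. The exponent $s$ is the one expected
from that work and, for convex polygons, from the norm equivalence in
\cite{GS}. We prove it for the entire discrete spectrum, without $H^2$ regularity
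on $\Omega$.

Our upper bound for GMRES combines this distribution with the outlier polynomials
of Axelsson and Lindskog \cite{AL}. Nielsen and Mardal \cite{NM} obtained
logarithmic iteration bounds for severely ill-posed optimality systems. Velikanov
and Yarotsky \cite{VY} proved tight rates for conjugate gradients under power law
spectral conditions, with lower bounds attained by specially constructed
operators. For a given operator, a decay law does not by itself yield a matching
lower bound, because the eigenvalues may cluster. We therefore also estimate the
gaps in the spectrum.

The new control block draws on two classical ideas, fictitious domains and
preconditioning by boundary operators of opposite order \cite{SW}. It does not
use a fractional Sobolev norm on $\Gamma$, and it needs no information about
corner or edge singularities.

\section{Extended system}

\subsection{The permuted saddle point problem}

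Following the regularization of Bochev and Lehoucq \cite{BL}, the paper
\cite{WZC} sets $\om=M\bv1$ and
\begin{gather*}
K_e=\begin{pmatrix}K&\om\\ \om^T&0\end{pmatrix},\quad
M_e=\begin{pmatrix}M&0\\0&0\end{pmatrix},\quad
Z_e=\begin{pmatrix}0&\om\\0&0\end{pmatrix},\\
N_{be}=\begin{pmatrix}N_b&0\\0&0\end{pmatrix},\quad
M_{be}=\begin{pmatrix}\beta M_b&0\\0&|\Omega|\end{pmatrix}.
\end{gather*}
The permuted extended system, of order $2n+m_B+3$, is
\begin{equation}\label{sys}
\cA\begin{pmatrix}\bv y_e\\ \bv u_e\\ \bv p_e\end{pmatrix}
=\begin{pmatrix}\bv f_e\\ \bv z_e\\ \bv b_e\end{pmatrix},\qquad
\cA=\begin{pmatrix}K_e&-N_{be}&0\\ Z_e^T&M_{be}&-N_{be}^T\\ M_e&Z_e&K_e\end{pmatrix},
\end{equation}
with $\bv f_e=(\bv f;0)$, $\bv z_e=(0;\bv b^T\bv1)$ and $\bv b_e=(\bv b;0)$.
The last entry of $\bv u_e$ is the mean of the state. The last entry of
$\bv y_e$ is a multiplier which absorbs any defect in the compatibility condition
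$\int_\Omega f+\int_\Gamma u=0$, so \eqref{sys} does not enforce that condition.
Our propositions concern \eqref{sys}, the system treated in \cite{WZC}. We return
to the compatibility condition at the end of Section~\ref{sec:rob}.

For a symmetric positive definite $Q\in\mathbb R^{m_B\times m_B}$, we consider
\begin{equation}\label{PQ}
\cP_Q=\begin{pmatrix}K_e&-N_{be}&0\\0&Q_e&-N_{be}^T\\0&0&K_e\end{pmatrix},
\qquad Q_e=\diag(Q,|\Omega|).
\end{equation}
The preconditioner $\widehat\cP_2$ of \cite{WZC} is the case $Q=\beta M_b$.

\subsection{Reduction to the boundary}\label{sec:red}

Let $J$ be the leading $n\times n$ block of $K_e^{-1}$. Then $J=J^T$, $J\om=0$ and
$KJ=I-\om\bv1^T/|\Omega|$. Hence $JN_b\bv u$ is the coefficient vector of $S_hu$,
and
\[
H=N_b^TJMJN_b\quad\text{satisfies}\quad \bv u^TH\bv u=\|S_hu\|_\Omega^2 .
\]
The reduced Hessian is $\beta M_b+H$. We denote the eigenvalues of $M_b^{-1}H$ by
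$\lambda_1\ge\dots\ge\lambda_{m_B}$. For $\bv a\in\mathbb R^{m_B}$ and
$\bv r\in\mathbb R^n$, let $[\bv a,\bv r]$ be the vector with the three blocks
$0$, $(\bv a;0)$ and $(\bv r;0)$.

\begin{lemma}\label{Lalg}
Counted with algebraic multiplicity, the spectrum of $\cP_Q^{-1}\cA$ consists of
$2n+3$ copies of $1$ and the eigenvalues of $Q^{-1}(\beta M_b+H)$. Moreover,
\begin{equation}\label{act}
\cA\cP_Q^{-1}[\bv a,\bv r]=[\bv a+(\beta M_b-Q)\bv u,\ \bv r+MJN_b\bv u],
\qquad \bv u=Q^{-1}(\bv a+N_b^TJ\bv r).
\end{equation}
\end{lemma}

\begin{proof}
In $\cA-\mu\cP_Q$, extract the factor $1-\mu$ from the first block row and from
the last block column. Then eliminate with the two blocks $K_e$. Since
$\om^TJ=0$, we have $Z_e^TK_e^{-1}N_{be}=0$, and the remaining block is
\[
M_{be}-\mu Q_e+N_{be}^TK_e^{-1}M_eK_e^{-1}N_{be}
=\diag\big(\beta M_b+H-\mu Q,\ (1-\mu)|\Omega|\big).
\]
Thus $\det(\cA-\mu\cP_Q)=(1-\mu)^{2n+3}|\Omega|(\det K_e)^2\det(\beta M_b+H-\mu Q)$.
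By back substitution, the first two blocks of $\cP_Q^{-1}[\bv a,\bv r]$ are
$(JN_b\bv u;*)$ and $(\bv u;0)$. Multiplication by $\cA-\cP_Q$ gives \eqref{act}.
\end{proof}

Throughout, GMRES is right preconditioned, is not restarted, and starts from
\[
\bv y_e=K_e^{-1}\bv f_e,\qquad \bv u_e=(0;\bv b^T\bv1/|\Omega|),\qquad \bv p_e=0 .
\]
The initial residual is $[0,\bv r_0]$, where
$\bv r_0=\bv b-MJ\bv f-(\bv b^T\bv1/|\Omega|)\om$ is orthogonal to $\bv1$. Every
vector in $\bv1^\perp$ occurs in this way, already for $f=0$. GMRES minimizes the
norm
\begin{equation}\label{norm}
\big(|\bv d_1|^2+h|\bv d_2|^2+|\bv d_3|^2\big)^{1/2}
\end{equation}
of a residual with blocks $\bv d_1,\bv d_2,\bv d_3$, where $|\cdot|$ is the
Euclidean norm. For $Q=\beta M_b$, the first two blocks remain zero by
\eqref{act}, so this is ordinary Euclidean GMRES. Let $\varrho_k(Q)$ be the
supremum of the relative residual after $k$ steps over all data with
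$\bv r_0\ne0$.

\section{Preconditioning}

We first describe the new control block. We then analyze the spectrum and the
GMRES convergence for $\widehat\cP_2$, and finally for the new preconditioner.

\subsection{A new preconditioning method}\label{sec:new}

The following assumption is used only here and in Section~\ref{sec:rob}.
\begin{itemize}
\item[(M)] There is a fixed bounded open convex polytope
$B\supset\overline\Omega$ such that the mesh of $\Omega$ is part of a conforming,
shape-regular and quasi-uniform mesh of $B$.
\end{itemize}
For example, $B$ may be a box, with a coarse mesh that resolves $\Omega$ and is
refined uniformly. Under (M), $h$ denotes the maximal element diameter in $B$.
Put $E=B\setminus\overline\Omega$, a finite union of Lipschitz domains with
disjoint closures. Let $V_B\subset H_0^1(B)$ be the linear finite element space.
For $g\in W_h$, define $D_hg\in V_B$ by
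\begin{equation}\label{DL}
(\nabla D_hg,\nabla\phi)_B=(\nabla\tilde g,\nabla\phi)_\Omega
\qquad\forall\phi\in V_B .
\end{equation}
On $E$, this is a discrete double layer potential with density $g$.

We measure it by its local distance from affine functions at the scale
\[
\eps=\max\{h,\beta^{1/3}\},\qquad 0<\beta\le1 .
\]
Take a Cartesian grid of closed cubes of side $\eps$, and let $U_i$ be those
cubes whose concentric double $2U_i$ meets $\overline E$. Let $E_i$ be the union
of the closed elements in $\overline E$ that meet $4U_i$. Then $E_i\subset6U_i$,
so these patches have bounded overlap. Set
\begin{equation}\label{osc}
\|w\|_{(i)}^2=\|w\|_{E_i}^2+\eps\|w\|_{\Gamma\cap E_i}^2,\qquad
\|w\|_\eps^2=\|w\|_E^2+\eps^{-4}\sum_i\min_{\ell\text{ affine}}\|w-\ell\|_{(i)}^2 .
\end{equation}
Let $\mathsf D$ be the matrix of $D_h$, and let $\mathsf W$ be the matrix of the
quadratic form $\|\cdot\|_\eps^2$ on $V_B$. The new preconditioner is
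$\cP_{Q_*}$, where
\begin{equation}\label{Qstar}
Q_*^{-1}=\bv1\bv1^T+M_b^{-1}\mathsf D^T\mathsf W\mathsf DM_b^{-1}.
\end{equation}
We show in Section~\ref{sec:rob} that this matrix is positive definite.

A product with $\mathsf W$ requires one least squares fit with $d+1$ unknowns on
each patch, and costs $O(n)$ operations. Hence applying $Q_*^{-1}$ takes two
Dirichlet Poisson solves on $B$, two solves with $M_b$ and $O(n)$ further
operations. The parameter $\beta$ enters only through $\eps$.

\subsection{Spectral analysis of the original preconditioner}

Let $\delta(x)=\dist(x,\Gamma)$.

\begin{lemma}\label{Lbasic}
For $u\in W_h$ and $y=S_hu$,
\begin{align}
\|y\|_{1,\Omega}^3&\lesssim\|u\|_\Gamma^2\|y\|_\Omega,\label{b1}\\
|\langle u,1\rangle|+h^{3/2}\|u\|_\Gamma&\lesssim\|y\|_\Omega,\label{b2}\\
\|\delta\nabla y\|_\Omega&\lesssim\|y\|_\Omega\qquad\text{if }u\in W_h^0.\label{b3}
\end{align}
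\end{lemma}

\begin{proof}
The Poincar\'e and trace inequalities give
\[
\|y\|_{1,\Omega}^2\lesssim\|\nabla y\|_\Omega^2=\langle u,y\rangle
\lesssim\|u\|_\Gamma\|y\|_\Omega^{1/2}\|y\|_{1,\Omega}^{1/2},
\]
which implies \eqref{b1}.

Fix $\Psi\in C_c^\infty(\Omega)$ with mean one. For small $h_0$, the mean of
$I_h\Psi$ is at least $1/2$. Since
$(\nabla y,\nabla I_h\Psi)_\Omega=-\langle u,1\rangle\overline{I_h\Psi}$,
estimate \eqref{green} gives $|\langle u,1\rangle|\lesssim\|y\|_\Omega$. Testing
with $\tilde u$, and using \eqref{zero} and an inverse estimate, we get
\[
\|u\|_\Gamma^2=(\nabla y,\nabla\tilde u)_\Omega+\langle u,1\rangle\overline{\tilde u}
\lesssim h^{-3/2}\|y\|_\Omega\|u\|_\Gamma .
\]
This proves \eqref{b2}.

Let $u\in W_h^0$, and let subscripts denote nodal values. The function
$I_h(\delta^2y)$ vanishes on $\Gamma$, so
$(\nabla y,\nabla I_h(\delta^2y))_\Omega=0$. By the symmetry of $K$,
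\[
\|\nabla I_h(\delta y)\|_\Omega^2
=\sum_{a,b}K_{ab}y_ay_b(\delta_a\delta_b-\delta_b^2)
=-\frac12\sum_{a,b}K_{ab}y_ay_b(\delta_a-\delta_b)^2 .
\]
Only neighbouring nodes contribute, and for these $|K_{ab}|\lesssim h^{d-2}$ and
$|\delta_a-\delta_b|\le h$. The sum is therefore
$\lesssim h^d\sum_ay_a^2\lesssim\|y\|_\Omega^2$. The difference
$\delta\nabla y-\nabla I_h(\delta y)=\sum_a(\delta-\delta_a)y_a\nabla\phi_a$ also
has norm $\lesssim\|y\|_\Omega$, since $|(\delta-\delta_a)\nabla\phi_a|\lesssim1$.
This proves \eqref{b3}.
\end{proof}

\begin{lemma}\label{Leig}
For $1\le j\le m_B$, we have $\lambda_j\asymp j^{-s}$.
\end{lemma}

\begin{proof}
We apply the min-max principle to $\|S_hu\|_\Omega^2/\|u\|_\Gamma^2$ and write
$y=S_hu$.

\emph{Upper bound.} By \eqref{b1}, $\lambda_1\lesssim1$. Let $t\le1$ be a power of
two. Take a Whitney decomposition of $\Omega$ into dyadic cubes, on each of which
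$\delta$ is comparable to the side length. Keep the cubes of side at least $t$,
and replace the others by the dyadic cubes of side $t$ containing them. There are
$O(\ell^{1-d})$ dyadic cubes of side $\ell\lesssim1$ within distance $O(\ell)$ of
$\Gamma$. Summing over dyadic $\ell\ge t$, we see that our cover has
$O(t^{1-d})$ cubes.

Divide each of them into $N^d$ equal subcubes, and fix a bounded linear extension
$\mathcal E:H^1(\Omega)\to H^1(\mathbb R^d)$. Require that $u\in W_h^0$ and that
$\mathcal Ey$ have mean zero on every subcube. These are $O(N^dt^{1-d})$ linear
conditions on $u$. The Poincar\'e inequality on the subcubes and \eqref{b3} give
\[
\|y\|_\Omega\le\frac CN\big(\|\delta\nabla y\|_\Omega+t\|y\|_{1,\Omega}\big)
\le\frac{C'}N\big(\|y\|_\Omega+t\|y\|_{1,\Omega}\big).
\]
Fix $N\ge2C'$. Then $\|y\|_\Omega\le t\|y\|_{1,\Omega}$, and \eqref{b1} yields
$\|y\|_\Omega^2\lesssim t^3\|u\|_\Gamma^2$. Thus $\lambda_j\lesssim t^3$ whenever
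$j>Ct^{1-d}$. Together with $\lambda_1\lesssim1$, this gives
$\lambda_j\lesssim j^{-s}$.

\emph{Lower bound.} Put $t=cj^{-1/(d-1)}$. If $c$ is a sufficiently small
constant, there are $j+1$ disjoint balls of radius $t$, with centres $x_i$ on one
face of $\Omega$, each meeting $\Omega$ in a half ball. If $t<4h$, then
\eqref{b2} already gives $\lambda_j\gtrsim h^3\gtrsim t^3$.

Let $t\ge4h$. Choose a smooth radial function $\psi$, compactly supported in the
unit ball and equal to one for $|x|\le1/2$. For $\alpha\in\mathbb R^{j+1}$, put
$\Psi=\sum_i\alpha_i\psi((\cdot-x_i)/t)$ and $u=(I_h\Psi)|_\Gamma$. Then
$\partial_n\Psi=0$ on $\Gamma$, and $u=\alpha_i$ within distance $t/4$ of $x_i$.
Hence
\[
\|\Psi\|_{2,\Omega}\lesssim t^{d/2-2}|\alpha|,\qquad
\|u\|_\Gamma\gtrsim t^{(d-1)/2}|\alpha| .
\]
Those $u$ which lie in $W_h^0$ form a space of dimension at least $j$. For them,
\eqref{green} gives
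$\|u\|_\Gamma^2=(\nabla y,\nabla I_h\Psi)_\Omega\lesssim t^{-3/2}\|y\|_\Omega\|u\|_\Gamma$.
So again $\lambda_j\gtrsim t^3\asymp j^{-s}$.
\end{proof}

Lemmas~\ref{Lalg} and \ref{Leig} give our first result.

\begin{proposition}\label{P1}
Let $d\in\{2,3\}$, $h\le h_0$ and $\beta>0$. The matrix $\widehat\cP_2^{-1}\cA$ has
the eigenvalue $1$ with algebraic multiplicity exactly $2n+3$. Its remaining
eigenvalues $\mu_1\ge\dots\ge\mu_{m_B}$ satisfy
\[
1+\frac c\beta\,j^{-3/(d-1)}\le\mu_j\le1+\frac C\beta\,j^{-3/(d-1)},
\qquad 1\le j\le m_B,
\]
with $c,C>0$ independent of $h$, $\beta$ and $j$.
\end{proposition}

Since $m_B\asymp h^{1-d}$, we have $\mu_{m_B}-1\asymp h^3/\beta$ and
$\mu_1-1\asymp1/\beta$. So the left endpoint of \eqref{old} has the right order,
while the right endpoint overestimates $\mu_1-1$ by a factor of order $h^{-1}$.
The multiplicity $2n+2$ stated in \cite{WZC} should be increased by one.

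\subsection{Convergence of GMRES with the original preconditioner}

Write $\varrho_k=\varrho_k(\beta M_b)$. By \eqref{act}, GMRES acts on $\bv1^\perp$
with the matrix
\[
I+\beta^{-1}MJN_bM_b^{-1}N_b^TJ ,
\]
which is self-adjoint in the inner product defined by $M^{-1}$. For small $h_0$
we have $n-1>m_B$. Its spectrum on $\bv1^\perp$ is then $1+\Lambda_h/\beta$, where
$\Lambda_h=\{0,\lambda_1,\dots,\lambda_{m_B}\}$. The condition number of $M$ is
bounded, so (F4) gives
\begin{equation}\label{minimax}
\varrho_k\asymp e_k:=\min\Big\{\max_{\lambda\in\Lambda_h}|p(\lambda)|:
\ \deg p\le k,\ p(-\beta)=1\Big\}.
\end{equation}
To bound $e_k$ from below, we need to know that $\Lambda_h$ has no large gaps.

\begin{lemma}\label{Lgap}
Let $d=2$. There is $\sigma_0>0$ such that for every $\sigma\in[0,\sigma_0]$, some
$\lambda\in\Lambda_h$ satisfies
$|\sqrt\lambda-\sigma|\lesssim\sigma^{5/3}+h^{3/2}$.
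\end{lemma}

\begin{proof}
The case $\sigma=0$ is trivial. Otherwise write $\sigma^2=1/(2\xi^3)$ with
$\xi\ge1$. We construct approximate singular vectors of $S$, using complex-valued
functions.

Choose coordinates at an interior point of an edge, and $a>0$, such that
$D=\Omega\cap(-a,a)^2$ equals $(-a,a)\times(0,a)$ and has positive distance from
the vertices. Fix $\chi\in C_c^\infty((-a,a)^2)$ with $\chi(0)=1$ and
$\partial_2\chi=0$ on $x_2=0$. With $\zeta=\exp(\mathrm i\xi x_1-\xi x_2)$, put
\[
u=(\chi\zeta)|_\Gamma,\qquad y=\xi^{-1}\chi\zeta,\qquad
p=\sigma^2(1+\xi x_2)\chi\zeta .
\]
On $\Gamma$ we have $\partial_ny=u$, $\partial_np=0$ and $p=\sigma^2u$. Also
$\Delta\zeta=0$ and $-\Delta((1+\xi x_2)\zeta)=2\xi^2\zeta$. Therefore each of
\[
\xi y,\qquad \xi^3p,\qquad R_1=\Delta y,\qquad R_2=\xi^2(\Delta p+y)
\]
has the form $R=(a_0+a_1\xi x_2)\zeta$, where $a_0,a_1$ are supported in
$\supp\chi$ and bounded in $C^2$ uniformly in $\xi$. Integrating by parts $m$ times
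in $x_1$ gives
\begin{equation}\label{oscill}
|(R,\phi)_\Omega|\lesssim\xi^{-1/2-m}\|\phi\|_{m,D}
\end{equation}
for $m=1,2$, and then for $m=3/2$ by interpolation.

Green's formula shows that $y-\bar y=Su-GR_1$ and $p-\bar p=G(y-\xi^{-2}R_2)$,
where the bars still denote means. Taking $\phi=1$ in \eqref{oscill}, we get
$|\bar y|\lesssim\xi^{-7/2}$ and $|\bar p|\lesssim\xi^{-11/2}$. Taking $\phi=Gw$,
$m=2$, and using (F3), we get $\|GR_1\|_\Omega\lesssim\xi^{-5/2}$. Taking
$\phi=Sv$, $m=3/2$, and using \eqref{reg}, we get
$\|S^*R_2\|_\Gamma\lesssim\xi^{-2}$. Hence
\[
\|Su-y\|_\Omega\lesssim\xi^{-5/2},\qquad
\|S^*y-\sigma^2u\|_\Gamma\lesssim\xi^{-4}.
\]
The pair $(u,y/\sigma)$ has norm at least $\|u\|_\Gamma\gtrsim1$. It is thus an
approximate eigenvector of the self-adjoint operator
$\left(\begin{smallmatrix}0&S^*\\S&0\end{smallmatrix}\right)$ for the value
$\sigma$, with residual $O(\xi^{-5/2})=O(\sigma^{5/3})$. For small $\sigma$, it
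follows that $S$ has a singular value within $C\sigma^{5/3}$ of $\sigma$.

Apply this to the points $\sigma+8Cl\sigma^{5/3}$, $0\le l\le2n_0$, which are at
most $2\sigma$ if $\sigma_0$ is small. Since $2\cdot2^{5/3}<8$, we obtain $2n_0+1$
distinct singular values. So there is $j>n_0$ such that the decreasingly ordered
singular values satisfy $\sigma_{j\pm n_0}(S)=\sigma+O(\sigma^{5/3})$.

For $w$ in the subspace from (F3) and $v\in L^2(\Gamma)$, Galerkin orthogonality
and \eqref{reg} give
\[
|(w,(S-S_h)v)_\Omega|=|(\nabla(Gw-I_hGw),\nabla(S-S_h)v)_\Omega|
\lesssim h^{3/2}\|w\|_\Omega\|v\|_\Gamma .
\]
Thus $S-S_h$ is the sum of an operator of rank at most $n_0$ and one of norm
$O(h^{3/2})$. By Weyl's inequalities,
\[
\sigma_{j+n_0}(S)-Ch^{3/2}\le\sigma_j(S_h)\le\sigma_{j-n_0}(S)+Ch^{3/2}.
\]
Finally, $S_h$ vanishes on the orthogonal complement of $W_h$ in $L^2(\Gamma)$, so
$\sigma_j(S_h)^2\in\Lambda_h$.
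\end{proof}

Define
\[
\Phi(k)=k\arsinh\sqrt{\beta k^s}.
\]
We use the Chebyshev polynomials $T_m$, which satisfy
$T_m(1+2x)=\cosh(2m\arsinh\sqrt x)$ for $x\ge0$. Recall that a polynomial of degree
at most $m$ which is bounded by one on $[-1,1]$ is bounded by $|T_m|$ on the rest
of the real line. The damping factor in the next proof is borrowed from Lorentz's
theory of incomplete polynomials \cite{Lo}.

\begin{lemma}\label{Lpoly}
For $k\ge1$, we have $e_k\le2e^{-c\Phi(k)}$. If $d=2$, there is $c_0>0$ such that
$e_k\ge\frac12e^{-C\Phi(k)}$ for $1\le k\le c_0h^{-3/5}$.
\end{lemma}

\begin{proof}
\emph{Upper bound.} If $k>m_B$, then $e_k=0$. Otherwise put $l=\lfloor k/2\rfloor$
and
\[
p(\lambda)=\frac{T_{k-l}(1-2\lambda/\lambda_{l+1})}{T_{k-l}(1+2\beta/\lambda_{l+1})}
\prod_{j=1}^l\frac{\lambda_j-\lambda}{\lambda_j+\beta}.
\]
The product vanishes at $\lambda_1,\dots,\lambda_l$ and has modulus at most one on
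$[0,\lambda_{l+1}]$. Hence $e_k\le2\exp(-k\arsinh\sqrt{\beta/\lambda_{l+1}})$. The
claim follows from Lemma~\ref{Leig} and the concavity of $\arsinh$.

\emph{Lower bound.} Put $\tau=(Ak)^{-3}$, with a constant $A\ge1$ such that
$A^{-3/2}\le\sigma_0$. For $\sigma\le\sqrt\tau$ and $k\le c_0h^{-3/5}$,
\[
\sigma^{5/3}+h^{3/2}\le\frac{\sqrt\tau}k\big(A^{-1}+c_0^{5/2}A^{3/2}\big).
\]
Choose $A$ large and then $c_0$ small. By Lemma~\ref{Lgap}, every point of $[0,1]$
is then within $1/(100k)$ of some $x\ge0$ with $\tau x^2\in\Lambda_h$.

Let $\deg p\le k$ and $p(-\beta)=1$. Put $P(x)=(1-x^2)^kp(\tau x^2)$ and
$\gamma=\max_{[-1,1]}|P|>0$. On $[0,\tau/2]$ we have $|p|\le2^k\gamma$, so on
$[0,\tau]$ we have $|p|\le2^kT_k(3)\gamma\le12^k\gamma$. Consequently
$|P(x)|<\gamma$ when $0\le1-x^2<1/12$, and the maximum is attained at some
$x_*\in[0,0.96]$. Choose $x\ge0$ with $\tau x^2\in\Lambda_h$ and
$|x-x_*|\le1/(100k)$. Since $\deg P\le4k$, Bernstein's inequality gives
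$|P'|\le17k\gamma$ on $[0,0.97]$. Hence
\[
\max_{\Lambda_h}|p|\ge|P(x)|\ge\gamma/2 .
\]
The polynomial $(1-\lambda/\tau)^kp(\lambda)$ has degree at most $2k$, is bounded
by $\gamma$ on $[0,\tau]$, and is at least one at $-\beta$. Therefore
\[
1\le\gamma\,T_{2k}(1+2\beta/\tau)\le\gamma\exp\big(4A^{3/2}\Phi(k)\big).\qedhere
\]
\end{proof}

We now convert these bounds into iteration numbers. For $L\ge1$, let $k(L)$ be the
least $k$ with $\varrho_k\le e^{-L}$, and put $k_*=(L^2/\beta)^{1/(s+2)}$.

If $\beta\le L^{-s}$, then $k_*\ge1$ and $\beta k_*^s\le1$, so
$\Phi(k_*)\ge\frac12k_*\sqrt{\beta k_*^s}=L/2$. Since $\Phi(k)/k$ increases,
$\Phi(k)\ge kL/(2k_*)$ for $k\ge k_*$. By \eqref{minimax} and Lemma~\ref{Lpoly},
$k(L)\lesssim k_*$.

If $d=2$ and $\beta\ge L^2h^3$, then $k_*\le h^{-3/5}$. For $k\le ck_*$ with
$c\le c_0$, the lower bound applies and
$\Phi(k)\le\sqrt\beta\,k^{5/2}\le c^{5/2}L$. For small $c$, this gives
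$\varrho_k\gtrsim e^{-L/2}$. Hence $\varrho_k>e^{-L}$ once $L$ exceeds a constant
$L_0\ge1$, and so $k(L)>ck_*$. We have proved the following result.

\begin{proposition}\label{P2}
Let $h\le h_0$ and $\beta>0$, and apply GMRES with $\widehat\cP_2$ as described in
Section~\ref{sec:red}.
\begin{enumerate}
\item[(i)] For $d\in\{2,3\}$ and all $k\ge1$,
\[
\varrho_k\le C\exp\big(-c\,k\arsinh\sqrt{\beta k^s}\,\big).
\]
If $L\ge1$ and $\beta\le L^{-s}$, then $k(L)\lesssim(L^2/\beta)^{(d-1)/(2d+1)}$.
\item[(ii)] For $d=2$ and $1\le k\le c_0h^{-3/5}$,
\[
\varrho_k\ge c\exp\big(-C\,k\arsinh\sqrt{\beta k^3}\,\big).
\]
If $L\ge L_0$ and $L^2h^3\le\beta\le L^{-3}$, then
$k(L)\asymp\beta^{-1/5}L^{2/5}$.
\end{enumerate}
All constants are independent of $h$, $\beta$, $k$ and $L$.
\end{proposition}

In particular, for fixed $\beta$ the convergence is superlinear, uniformly in $h$.

\subsection{Spectral analysis of the new preconditioner}\label{sec:rob}

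In this subsection we assume (M) and $0<\beta\le1$, so that $h\le\eps\le1$. Put
\[
\cN(u)=\|S_hu\|_\Omega+\eps^{3/2}\|u\|_\Gamma .
\]
By \eqref{b2},
\begin{equation}\label{NH}
\cN(u)^2\asymp\bv u^T(\beta M_b+H)\bv u .
\end{equation}
Our aim is to identify the dual norm of $\cN$. We begin with two properties of
$\|\cdot\|_\eps$. The second is obtained by Whitney's patching of local
polynomials.

\begin{lemma}\label{Losc}
\textup{(i)} For $m=1,2$ and $v\in H^m(B)$, we have
$\|v\|_\eps\lesssim\eps^{m-2}\|v\|_{m,B}$.

\textup{(ii)} For each $w\in H^1(E)$, there is $\Psi\in H^2(B)$ with
\[
\|\Psi\|_{2,B}+\eps^{-2}\|w-\Psi\|_E+\eps^{-3/2}\|w-\Psi\|_\Gamma\lesssim\|w\|_\eps .
\]
\end{lemma}

\begin{proof}
(i) Extend $v$ to $H^m(\mathbb R^d)$. Since $\Gamma$ lies in finitely many
hyperplanes, the scaled trace inequality gives
$\|v-\ell\|_{(i)}\lesssim\|v-\ell\|_{6U_i}+\eps\|\nabla(v-\ell)\|_{6U_i}$. By the
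Bramble--Hilbert lemma, this is $\lesssim\eps^m\|\nabla^mv\|_{6U_i}$ for some affine
$\ell$. Square and sum over $i$.

(ii) Let $\ell_i$ be the minimizers in \eqref{osc}. Take smooth functions
$\theta_i\ge0$ supported in $2U_i$, with sum one near $\overline E$ and
$|\nabla^m\theta_i|\lesssim\eps^{-m}$ for $m\le2$. On $E$, set
$\Psi=\sum_i\theta_i\ell_i$. The bounds for $w-\Psi=\sum_i\theta_i(w-\ell_i)$ follow
from bounded overlap.

Let $x\in E\cap2U_i\cap2U_j$. The points of $E$ within distance $\eps$ of $x$ lie
in $E_i\cap E_j$. By the cone property, they include a ball of radius $c\eps$.
Equivalence of norms on affine functions gives
\[
|(\ell_i-\ell_j)(x)|+\eps|\nabla(\ell_i-\ell_j)|
\lesssim\eps^{-d/2}\big(\|w-\ell_i\|_{(i)}+\|w-\ell_j\|_{(j)}\big).
\]
On $E\cap2U_j$ we have $\nabla^2\Psi=\nabla^2\sum_i\theta_i(\ell_i-\ell_j)$.
Squaring, integrating and summing over $j$ yields
$\|\nabla^2\Psi\|_E\lesssim\|w\|_\eps$. Also
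$\|\Psi\|_E\le\|w\|_E+\|w-\Psi\|_E\lesssim\|w\|_\eps$. Hence
$\|\Psi\|_{2,E}\lesssim\|w\|_\eps$, and we extend $\Psi$ from $E$ to $B$.
\end{proof}

Let $D$ be $\Omega$ or $E$. We call $v_h\in V_B$ \emph{discrete harmonic in $D$} if
$(\nabla v_h,\nabla\phi)_D=0$ for all $\phi\in V_B$ that vanish on $\Gamma$. For such
$v_h$, and any harmonic $v\in H^1(D)$ with $\partial_nv\in L^2(\partial D)$,
\begin{equation}\label{flux}
|(\nabla v_h,\nabla\phi)_D|\lesssim
\big(\|\partial_nv\|_\Gamma+h^{-1/2}\|\nabla(v-v_h)\|_D\big)\|\phi\|_\Gamma
\qquad\forall\phi\in V_B .
\end{equation}
Indeed, we may assume that $\phi$ vanishes at all nodes off $\Gamma$. We then write
$(\nabla v_h,\nabla\phi)_D=\langle\partial_nv,\phi\rangle+(\nabla(v_h-v),\nabla\phi)_D$
and use \eqref{zero}, which also holds on $E$.

Next, suppose that $v_h\in V_B$ and $u\in W_h$ satisfy
\begin{equation}\label{pair}
(\nabla v_h,\nabla\phi)_\Omega=\langle u,\phi\rangle\qquad\forall\phi\in V_h .
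\end{equation}
Then $u\in W_h^0$ and $S_hu=v_h|_\Omega-\bar v_h$. Taking $\phi=\tilde g$ and using
\eqref{DL}, we obtain
\begin{equation}\label{dual}
\langle u,g\rangle=(\nabla v_h,\nabla D_hg)_B\qquad\forall g\in W_h .
\end{equation}
This identity moves the duality to the convex domain $B$, where $H^2$ regularity
is available.

\begin{lemma}\label{Ldual}
For all $g\in W_h$,
\[
\|D_hg\|_\eps\asymp\sup_{0\ne u\in W_h^0}\frac{\langle u,g\rangle}{\cN(u)} .
\]
\end{lemma}

\begin{proof}
Write $z=D_hg$.

\emph{Step 1: the supremum is $\gtrsim\|z\|_\eps$.} We may assume $\|z\|_\eps=1$.
Let $F(\phi)$ be the bilinear form of $\|\cdot\|_\eps^2$ evaluated at $(z,\phi)$, and
let $\ell_i$ be the minimizers for $z$ in \eqref{osc}. Each $z-\ell_i$ is orthogonal
to the affine functions in the inner product of its patch. Therefore
$F(\phi)=(w,\phi)_E+\langle q,\phi\rangle$, where
\[
w=z+\eps^{-4}\sum_i1_{E_i}(z-\ell_i),\qquad
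q=\eps^{-3}\sum_i1_{\Gamma\cap E_i}(z-\ell_i).
\]
Bounded overlap, the Cauchy--Schwarz inequality and Lemma~\ref{Losc}(i) give
\begin{equation}\label{Fb}
\|w\|_E\lesssim\eps^{-2},\qquad\|q\|_\Gamma\lesssim\eps^{-3/2},\qquad
|F(\phi)|\lesssim\eps^{m-2}\|\phi\|_{m,B}\quad(m=1,2).
\end{equation}
Let $v\in H_0^1(B)$ solve $(\nabla v,\nabla\phi)_B=F(\phi)$ for all
$\phi\in H_0^1(B)$, and let $v_h\in V_B$ be its Galerkin approximation. In
$\Omega$, the function $v$ is harmonic and $v_h$ is discrete harmonic. The case
$m=1$ of \eqref{Fb} gives $\|v\|_{1,B}\lesssim\eps^{-1}$. The case $m=2$, applied to
the $\phi\in H_0^1(B)$ with $-\Delta\phi=v$, gives $\|v\|_B\lesssim1$ by (F3).

For $\eta=v-v_h$, the Aubin--Nitsche argument on $B$ gives
$\|\eta\|_B\lesssim h\|\nabla\eta\|_B$, and hence
$\|\eta\|_\Gamma\lesssim h^{1/2}\|\nabla\eta\|_B$. Thus
\[
\|\nabla\eta\|_B^2=F(\eta)\lesssim(h\eps^{-2}+h^{1/2}\eps^{-3/2})\|\nabla\eta\|_B .
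\]
Since $h\le\eps$, we conclude that
\begin{equation}\label{err}
\|\nabla\eta\|_B\lesssim h^{1/2}\eps^{-3/2},\qquad\|v_h\|_B\lesssim1 .
\end{equation}

Split $v=v_1+v_2$ according to the data $w$ and $q$. By (F3),
$\|v_1\|_{2,B}\lesssim\eps^{-2}$. The function $v_2$ differs from the single layer
potential of $q$ by a function which is harmonic in $B$ and has $H^1(B)$ norm
$\lesssim\|q\|_\Gamma$. Interior estimates and (F2) give
$\|v_2\|_{H^1(\Gamma)}\lesssim\|q\|_\Gamma$, so
$\|v_2\|_{3/2,\Omega}\lesssim\eps^{-3/2}$ by (F1). Now extend $v$, $v_1$ and $v_2$
from $\Omega$ to $\mathbb R^d$ by Stein's operator, which is linear and bounded on
$H^1$, $H^{3/2}$ and $H^2$. Estimate the frequencies below $1/\eps$ through $v$,
and the others through $v_1+v_2$. This gives
\[
\|v\|_{3/2,\Omega}\lesssim
\eps^{-1/2}\|v\|_{1,\Omega}+\eps^{1/2}\|v_1\|_{2,\Omega}+\|v_2\|_{3/2,\Omega}
\lesssim\eps^{-3/2}.
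\]
By (F1), $\|\partial_n(v|_\Omega)\|_\Gamma\lesssim\eps^{-3/2}$.

Since $v_h$ is discrete harmonic in $\Omega$, equation \eqref{pair} defines some
$u\in W_h^0$. By \eqref{flux} and \eqref{err}, $\|u\|_\Gamma\lesssim\eps^{-3/2}$ and
$\|S_hu\|_\Omega\lesssim1$. So $\cN(u)\lesssim1$, while \eqref{dual} gives
$\langle u,g\rangle=F(z)=1$.

\emph{Step 2: extension of a state.} For the reverse inequality, let
$u\in W_h^0$ with $\cN(u)=1$, and let $y=S_hu$. By \eqref{b1} and the trace
inequality,
\[
\|y\|_\Omega\le1,\qquad\|y\|_\Gamma\lesssim\eps^{-1/2},\qquad
\|y\|_{1,\Omega}\lesssim\eps^{-1},\qquad\|u\|_\Gamma\le\eps^{-3/2}.
\]
Let $Y\in V_B$ equal $y$ in $\Omega$ and be discrete harmonic in $E$. Let
$Y^c\in H_0^1(B)$ equal $Su$ in $\Omega$ and be harmonic in $E$. By \eqref{reg} and
(F1) on the components of $E$,
\[
\|Y^c\|_{3/2,E}+\|\partial_n(Y^c|_E)\|_{\partial E}\lesssim\|u\|_\Gamma .
\]
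Among the finite element functions on $E$ with its boundary values, $Y$ minimizes
the distance in the $H^1$ seminorm both to $0$ and to $Y^c$. Let
$\mathcal E_0:H^1(\Omega)\to H_0^1(B)$ be a bounded extension, and let $\Pi$ be the
Scott--Zhang operator on $E$, which preserves piecewise linear boundary values.
Comparing $Y$ with $\Pi\mathcal E_0y$ and with $\Pi(Y^c+\mathcal E_0(y-Su))$, and using
\eqref{reg}, we find
\[
\|Y\|_{1,B}\lesssim\eps^{-1},\qquad
\|\nabla(Y^c-Y)\|_E\lesssim h^{1/2}\|u\|_\Gamma .
\]
The equation for $y$ and \eqref{flux} on $E$ now give
\begin{equation}\label{Yres}
|(\nabla Y,\nabla\phi)_B|\lesssim\eps^{-3/2}\|\phi\|_\Gamma\qquad\forall\phi\in V_B .
\end{equation}

\emph{Step 3: cutoff.} Let $\kappa=\frac12\dist(\Omega,\partial B)$, and assume
$h_0<\kappa$. Choose a smooth $\chi$ with $0\le\chi\le1$ and
$|\nabla^m\chi|\lesssim\eps^{-m}$ for $m\le2$, equal to one on $\overline\Omega$ and
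to zero where $\dist(x,\Omega)\ge\kappa\eps$. Now put $v_h=I_h(\chi Y)\in V_B$. It
equals $y$ in $\Omega$, so \eqref{pair} holds. Let
$\Sigma=\{x\in B:\dist(x,\Gamma)\le(\kappa+2)\eps\}$. Integration across this strip
in Lipschitz charts gives
$\|Y\|_\Sigma\lesssim\eps^{1/2}\|Y\|_\Gamma+\eps\|Y\|_{1,B}\lesssim1$. Hence
$\|v_h\|_B\lesssim\|y\|_\Omega+\|Y\|_\Sigma\lesssim1$.

For all nodes $a,b$ of $\overline B$, put $K^B_{ab}=(\nabla\phi_a,\nabla\phi_b)_B$.
Since $\sum_aK^B_{ab}=0$,
\[
(\nabla v_h,\nabla\phi_b)_B=\chi_b(\nabla Y,\nabla\phi_b)_B
+Y_b(\nabla I_h\chi,\nabla\phi_b)_B+\sum_aK^B_{ab}(\chi_a-\chi_b)(Y_a-Y_b).
\]
All terms vanish for $b\in\partial B$. The first term on the right vanishes unless
$b\in\Gamma$, and there $\chi_b=1$. The other two vanish unless $b\in\overline E$ and
$\supp\phi_b\subset\overline\Sigma$. As in \eqref{green},
\[
|(\nabla I_h\chi,\nabla\phi_b)_B|
\le|(\Delta\chi,\phi_b)_B|+|(\nabla(I_h\chi-\chi),\nabla\phi_b)_B|
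\lesssim h^d\eps^{-2}.
\]
For neighbouring nodes, $|K^B_{ab}|\lesssim h^{d-2}$ and
$|\chi_a-\chi_b|\lesssim h/\eps$. The last two terms are therefore at most
\[
Ch^{d/2}\big(\eps^{-2}\|Y\|_{\supp\phi_b}+\eps^{-1}\|\nabla Y\|_{\supp\phi_b}\big).
\]
Let $\phi$ be any finite element function on $B$, with no condition on
$\partial B$. Multiply by $\phi(b)$ and sum over $b$. Using \eqref{Yres} for the
first term and the Cauchy--Schwarz inequality for the others, we get
\begin{equation}\label{vres}
|(\nabla v_h,\nabla\phi)_B|\lesssim\eps^{-3/2}\|\phi\|_\Gamma+\eps^{-2}\|\phi\|_E .
\end{equation}

\emph{Step 4: the supremum is $\lesssim\|z\|_\eps$.} Take $\Psi$ from
Lemma~\ref{Losc}(ii) for $z|_E$. By \eqref{dual},
\[
\langle u,g\rangle=(\nabla v_h,\nabla I_h\Psi)_B+(\nabla v_h,\nabla(z-I_h\Psi))_B .
\]
By \eqref{green}, the first term is
$\lesssim\|v_h\|_B\|\Psi\|_{2,B}\lesssim\|z\|_\eps$. For the second, note that
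\[
h^{-2}\|\Psi-I_h\Psi\|_B+h^{-3/2}\|\Psi-I_h\Psi\|_\Gamma\lesssim\|\Psi\|_{2,B}.
\]
Since $h\le\eps$, estimate \eqref{vres} and Lemma~\ref{Losc}(ii) bound the second
term by $C\|z\|_\eps$ as well.
\end{proof}

We pass from $W_h^0$ to $W_h$. Write $u=u_0+\alpha$ with $u_0\in W_h^0$ and
$\alpha\in\mathbb R$. By \eqref{b2}, $|\alpha|\lesssim\cN(u)$, and by \eqref{b1},
$\cN(1)\lesssim1$. Thus $\cN(u)\asymp\cN(u_0)+|\alpha|$. With \eqref{NH} and
Lemma~\ref{Ldual}, we obtain
\[
(M_b\bv g)^T(\beta M_b+H)^{-1}(M_b\bv g)
\asymp\sup_{0\ne u\in W_h}\frac{\langle u,g\rangle^2}{\cN(u)^2}
\asymp\langle g,1\rangle^2+\|D_hg\|_\eps^2 .
\]
The right-hand side is the quadratic form of \eqref{Qstar} at $M_b\bv g$. Hence
$Q_*$ is well defined and positive definite, and
\begin{equation}\label{equiv}
c_1Q_*\le\beta M_b+H\le c_2Q_*
\end{equation}
in the sense of quadratic forms, with constants $0<c_1<1<c_2$.

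It remains to treat GMRES. Write $|\bv x|_A^2=\bv x^TA\bv x$, and describe
$[\bv a,\bv r]$ by the pair $(\bv t,\bv r)$ with $\bv t=\bv a+N_b^TJ\bv r$. By
\eqref{act}, $\cA\cP_{Q_*}^{-1}$ maps $(\bv t,\bv r)$ to $(X\bv t,\bv r+R\bv t)$, where
\[
X=(\beta M_b+H)Q_*^{-1},\qquad R=MJN_bQ_*^{-1}.
\]
The matrix $X$ is self-adjoint in the inner product defined by $Q_*^{-1}$, with
spectrum in $[c_1,c_2]$. Since $H\le c_2Q_*$, the matrix $M^{1/2}JN_bQ_*^{-1/2}$ and
its transpose have norm at most $\sqrt{c_2}$. Hence
\[
|R\bv t|_{M^{-1}}\lesssim|\bv t|_{Q_*^{-1}},\qquad
|N_b^TJ\bv r|_{Q_*^{-1}}\lesssim|\bv r|_{M^{-1}} .
\]
Let $q$ be the Chebyshev polynomial of degree $k-1$ for $[c_1,c_2]$, normalized by
$q(0)=1$. On this interval $|q|\le2\vartheta^{k-1}$, where
$\vartheta=(\sqrt{c_2}-\sqrt{c_1})/(\sqrt{c_2}+\sqrt{c_1})$. The residual polynomial
$(1-\mu)q(\mu)$ produces
\[
\bv t_k=(I-X)q(X)\bv t_0,\qquad\bv r_k=-Rq(X)\bv t_0,\qquad\text{where }
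\bv t_0=N_b^TJ\bv r_0 .
\]
With $\bv a_k=\bv t_k-N_b^TJ\bv r_k$, it follows that
$|\bv a_k|_{Q_*^{-1}}+|\bv r_k|_{M^{-1}}\lesssim\vartheta^k|\bv r_0|_{M^{-1}}$.
Finally, $M\asymp h^dI$, and $Q_*\lesssim M_b\lesssim h^{d-1}I$ by \eqref{equiv} and
$\lambda_1\lesssim1$. Therefore
\[
h|\bv a_k|^2+|\bv r_k|^2\lesssim\vartheta^{2k}|\bv r_0|^2,
\]
and the GMRES residual is no larger. Together with Lemma~\ref{Lalg}, this proves
our last result.

\begin{proposition}\label{P3}
Let $d\in\{2,3\}$, $h\le h_0$ and $0<\beta\le1$, and assume \textup{(M)}. Then at
least $2n+3$ eigenvalues of $\cP_{Q_*}^{-1}\cA$ equal $1$, and all its eigenvalues
lie in $[c_1,c_2]$. GMRES as described in Section~\ref{sec:red}, with the norm
\eqref{norm}, satisfies
\[
\varrho_k(Q_*)\le C\vartheta^k,\qquad k\ge1 .
\]
The constants $c_1,c_2,C>0$ and $\vartheta<1$ are independent of $h$ and $\beta$.
\end{proposition}

For $\beta\ge1$, Propositions~\ref{P1} and \ref{P2}(i) already give uniform bounds
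for $\widehat\cP_2$.

If the compatibility condition is imposed on the control, the reduced Hessian is
the restriction of the form $\beta M_b+H$ to $W_h^0$. By interlacing,
Lemma~\ref{Leig} holds for the $m_B-1$ eigenvalues of the restriction of $H$. By
Lemma~\ref{Ldual}, the matrix \eqref{Qstar} without the term $\bv1\bv1^T$ is
uniformly equivalent to the inverse of the restricted Hessian.

\section{Comparison with published numerical results}

We report no new experiments, and $\cP_{Q_*}$ has not been tested numerically.
The rate in Proposition~\ref{P2} can, however, be compared with Tables 5 and 11 of
\cite{WZC}. These give GMRES iteration numbers for $\widehat\cP_2$ on the unit
square, with direct solves for $K_e$ and tolerance $10^{-6}$. On the finest mesh,
with $133122$ unknowns, they are as follows.

\begin{center}
\begin{tabular}{l|cccc}
\hline
$\beta$&$10^{-2}$&$10^{-4}$&$10^{-6}$&$10^{-8}$\\
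\hline
Example 1 of \cite{WZC} (discontinuous target)&5&12&32&82\\
Example 2 of \cite{WZC} (smoother target)&7&15&33&65\\
$5\,(10^{-2}/\beta)^{1/5}$&5.0&12.6&31.5&79.2\\
\hline
\end{tabular}
\end{center}

The last row is normalized to the first entry of Example 1. That example follows
the law $\beta^{-1/5}$ closely, while the numbers for the smoother target grow
somewhat more slowly. The comparison is only an illustration. The runs use
particular data, their GMRES setup need not coincide with ours, and the two
smallest values of $\beta$ lie below the range stated in Proposition~\ref{P2}(ii).

\section{Conclusion}

For linear elements on fine quasi-uniform meshes of Lipschitz polygons and
polyhedra, we have determined the order of every eigenvalue produced by the
permuted preconditioner of \cite{WZC}, and we have bounded the GMRES residuals
independently of the mesh. On polygons, the worst-case iteration number is of exact
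order $\beta^{-1/5}L^{2/5}$ in the range of Proposition~\ref{P2}(ii). When the mesh
extends to an enclosing convex polytope, a new control block makes the spectral
bounds and the GMRES rate independent of $h$ and of $\beta\le1$, at the price of two
more Poisson solves per step. Inexact block solves and a matching GMRES lower
bound in three dimensions are not covered by our analysis.

\end{document}
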